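# Exact conditions for direction recovery by convex and truncated composite regression in models with single-index structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linearity condition, linear composite quantile regression recovers the direction of the index vector for every link. We determine what replaces this condition when the convex loss is truncated. For a continuously distributed index, recovery holds for every link if and only if each linear combination of the covariates is conditionally distributed as a random affine function of the index. This condition requires no moments and is sufficient for every loss. Among covariates in dimension at least two with a density and a finite mean, it holds in all directions exactly for the normal and Student laws. No moment of order below one can replace the mean. Under finite variance, the same two families are the only ones that work in all directions for any one nonconvex, Lipschitz, bowl-shaped loss with equal limits at infinity.

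*MSC:* 62G05; 62G35; 62E10; 62J02

*Keywords:* Linearity condition; Composite quantile regression; Nonconvex loss; Random coefficients; Single-index structure

## 1. Introduction

Consider a scalar response $y$ and covariates $\boldsymbol x\in\mathbb R^d$, $d\ge2$. The regression has a single-index structure if, for some $\boldsymbol\theta_0\ne\boldsymbol 0$,

$$y=G(\boldsymbol\theta_0^\top\boldsymbol x,\epsilon),\tag{1.1}$$

where $G$ is unknown and $\epsilon$ is independent of $\boldsymbol x$. Writing $z=\boldsymbol\theta_0^\top\boldsymbol x$, this means that

$$y\perp\boldsymbol x\mid z.\tag{1.2}$$

Only the direction of $\boldsymbol\theta_0$ can be identified, and a misspecified linear fit often finds it without any estimate of $G$.

Early results of this kind are due to Brillinger (1983) and Ruud (1983). Li and Duan (1989) treated every convex loss under the linearity condition, which says that $E(\boldsymbol x\mid z)$ is affine in $z$. They also observed that convexity is unnecessary for normal covariates, and discussed violations of linearity. Zhu et al. (2012) considered quantile regression. Wang and Lin (2014, Theorem 1) proved that, under linearity, the slope of the composite quantile regression (CQR) of Zou and Yuan (2008) is proportional to $\boldsymbol\theta_0$. Related work covers structured high-dimensional problems (Plan and Vershynin, 2016; Goldstein et al., 2018), approximate linearity (Hall and Li, 1993; Steinberger and Leeb, 2018), and the sign of the proportionality constant in binary choice models (Chang et al., 2026).

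These recovery results need a convex loss or normal covariates. The restriction matters when the aim is robustness. A single outlier in $\boldsymbol x$ can ruin a convex fit, and the usual remedy is a bounded loss (Rousseeuw and Leroy, 1987). In this paper, we extend the theorem of Wang and Lin to nonconvex criteria and prove converses. The contributions are as follows.

(i) We introduce a *random linearity* condition under which every loss recovers the direction. For a continuously distributed index, it is also necessary for each individual truncated criterion, including truncated CQR.

(ii) For covariates with a density and a finite mean, a truncated criterion recovers all directions exactly for the normal and Student laws. The moment assumption is sharp: for each $p<1$, there is an infinite-dimensional family of further examples with finite $p$th moment.

(iii) For covariates with a density and finite variance, and any one loss satisfying (C1) below, we obtain a complete classification. All directions are recovered if and only if the loss is convex and $\boldsymbol x$ is elliptical, or $\boldsymbol x$ is normal or Student.

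Result (i) justifies bounded losses for many asymmetric and heavy-tailed designs, including Cauchy covariates. The converses do not depend on pathological links, since any failure already occurs with a smooth increasing link and additive normal errors.

Section 2 states the results and gives a consequence for estimation. The Appendix contains the proofs.

## 2. The main results

### 2.1. Direction recovery

For $\boldsymbol b\in\mathbb R^K$ and $\boldsymbol\theta\in\mathbb R^d$, let

$$\mathcal L(\boldsymbol b,\boldsymbol\theta)=\sum_{k=1}^K E\rho_k(y-b_k-\boldsymbol\theta^\top\boldsymbol x).\tag{2.1}$$

We use two conditions.

**(C1)** Each $\rho_k$ is Lipschitz, vanishes at $0$, is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and has the same limit $M_k\in(0,\infty]$ at $\pm\infty$.

**(C2)** The law of $z$ has no atoms, and either $E\|\boldsymbol x\|<\infty$ or $M:=\sum_kM_k<\infty$.

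CQR uses the check losses $\rho_k(u)=u(\tau_k-\mathbf 1_{(u<0)})$, $0<\tau_k<1$. We call the criterion *truncated* if $M<\infty$ and $\int(M_k-\rho_k)<\infty$ for every $k$. Examples are check losses capped at a positive constant, Tukey's biweight, and the Hampel and Welsch losses.

A *response* is any $y$ satisfying (1.2), with $E|y|<\infty$ when $M=\infty$. The criterion *recovers* $\boldsymbol\theta_0$ if, for every response, $\mathcal L$ attains its global minimum at some point $(\boldsymbol b,\kappa\boldsymbol\theta_0)$. A unique minimizing slope is then proportional to $\boldsymbol\theta_0$.

The linearity condition is

$$E(\boldsymbol x\mid z)\ \text{is an affine function of }z.\tag{2.2}$$

We say that *random linearity* holds if, for every $\boldsymbol v\in\mathbb R^d$, there is a random pair $(A,B)$, independent of $z$, such that

$$(z,\boldsymbol v^\top\boldsymbol x)\overset d=(z,A+Bz).\tag{2.3}$$

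In other words, $\boldsymbol v^\top\boldsymbol x$ follows a random coefficient regression on the index; see Beran and Hall (1992) for such models.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) Let $E\|\boldsymbol x\|<\infty$. If the criterion recovers $\boldsymbol\theta_0$, then (2.2) holds. If all $\rho_k$ are convex, (2.2) is also sufficient.*

*(b) Under (2.3), the criterion recovers $\boldsymbol\theta_0$. If the criterion is truncated, (2.3) is also necessary.*

*(c) Let $E\|\boldsymbol x\|<\infty$, $K=1$, and $\rho_1$ be nonconvex. If the criterion recovers $\boldsymbol\theta_0$, then for each $\boldsymbol v$ there is a polynomial $p$ of degree at most two, nonnegative on $\mathbb R$, such that $\operatorname{var}(\boldsymbol v^\top\boldsymbol x\mid z)=p(z)$ almost surely on the event where this variance is finite.*

*(d) If recovery fails, it fails for some $y=g(z)+\epsilon$, where $g\in C^\infty$, $g'$ is bounded, $g'\ge1$, and $\epsilon$ is nondegenerate normal and independent of $\boldsymbol x$.*

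**Remark 1.** Sufficiency in (a) is the argument of Li and Duan (1989), and contains Theorem 1 of Wang and Lin (2014). Our contribution concerns nonconvex criteria. The proof of (b) gives

$$\mathcal L(\boldsymbol b,\boldsymbol\theta)=E\,\mathcal L(\boldsymbol b+A\mathbf 1,B\boldsymbol\theta_0),\tag{2.4}$$

where $(A,B)$ corresponds to $\boldsymbol v=\boldsymbol\theta$. This identity needs neither (C1) nor (C2). It holds for the expectation of any nonnegative Borel function of $(y,\boldsymbol b+(\boldsymbol\theta^\top\boldsymbol x)\mathbf 1)$. For all such criteria, including those of censored quantile regression and maximum score estimation, restricting the slope to multiples of $\boldsymbol\theta_0$ leaves the infimum unchanged.

**Remark 2.** At a given $\boldsymbol\theta_0$, condition (2.3) requires no symmetry. It holds whenever $\boldsymbol x=\boldsymbol x_0+\boldsymbol x_1z$ with $(\boldsymbol x_0,\boldsymbol x_1)$ independent of $z$. An example is given by independent gamma covariates with a common scale, when $z$ is the sum of a subset of them.

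### 2.2. Recovery of every direction

Since $\boldsymbol\theta_0$ is unknown, one would like recovery to hold for every $\boldsymbol\theta_0\neq\boldsymbol 0$. By a *Student law* we mean a nonsingular affine image of the density $f_\nu(\boldsymbol x)\propto(1+\|\boldsymbol x\|^2)^{-(\nu+d)/2}$, $\nu>0$.

**Theorem 2.** *Every nonsingular normal law and every Student law satisfies (2.3) for all $\boldsymbol\theta_0\ne\boldsymbol 0$. Moreover, assume (C1), and let $\boldsymbol x$ have a density and a finite mean. Put $N(\boldsymbol\theta)=E|\boldsymbol\theta^\top(\boldsymbol x-E\boldsymbol x)|$.*

*(a) A criterion with convex losses recovers every direction if and only if the law of $\boldsymbol\theta^\top(\boldsymbol x-E\boldsymbol x)/N(\boldsymbol\theta)$ is the same for all $\boldsymbol\theta\ne\boldsymbol 0$. Under finite variance, this means that $\boldsymbol x$ is elliptical.*

*(b) A truncated criterion recovers every direction if and only if $\boldsymbol x$ is normal or Student.*

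*(c) The equivalence in (b) also holds if $K=1$, $\rho_1$ is nonconvex, and $E\|\boldsymbol x\|^2<\infty$.*

**Remark 3.** The laws in (a) are those studied by Eaton (1981), and the connection between linearity and ellipticity is due to Eaton (1986). Parts (b) and (c) show that ellipticity does not suffice once convexity is lost. For covariates uniform on a ball, for instance, every nonconvex loss satisfying (C1), used with $K=1$, fails for some smooth increasing link.

The finite mean in Theorem 2(b) cannot be replaced by a moment of lower order.

**Theorem 3.** *Let $0<\nu<1$, and let $h\not\equiv0$ be any smooth, compactly supported, radial function on $\mathbb R^d$ with $\int h=0$. For all sufficiently small $\varepsilon\ne0$, the density $f_\nu+\varepsilon h$ satisfies (2.3) in every direction. It is neither normal nor Student, and has finite moments of all orders below $\nu$.*

### 2.3. Estimation

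Let $\check\Theta$ be the set of slopes of the global minimizers of $\mathcal L$. Let $\mathcal L_n$ be the empirical version of $\mathcal L$ based on $n$ independent copies of $(\boldsymbol x,y)$.

**Theorem 4.** *Assume (C1) and (C2). Let $\boldsymbol x$ be nonsingular normal or Student, and let $y$ be a response.*

*(a) Every element of $\check\Theta$ is a multiple of $\boldsymbol\theta_0$.*

*(b) If $E|z|<\infty$, $y$ has a positive density on $\mathbb R$, and $E(z\mid y)$ is strictly monotone in $y$, then $\boldsymbol 0\notin\check\Theta$.*

*(c) If $M<\infty$, then for each $\eta>0$ there is $\delta>0$ such that the following holds almost surely for all large $n$. After at most $\delta n$ observations are replaced by arbitrary points, every $(\hat{\boldsymbol b},\hat{\boldsymbol\theta})$ with $\mathcal L_n(\hat{\boldsymbol b},\hat{\boldsymbol\theta})\le\inf\mathcal L_n+\delta$ satisfies $\operatorname{dist}(\hat{\boldsymbol\theta},\check\Theta)<\eta$.*

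**Remark 4.** For these designs, truncated CQR is therefore consistent for the direction, up to sign, whenever $\boldsymbol 0\notin\check\Theta$. It needs no moments and tolerates outliers in both $\boldsymbol x$ and $y$. We do not study convergence rates or variable selection here.

## Appendix

Let $\Lambda$ be the sum of the Lipschitz constants of the $\rho_k$. For $s=(\boldsymbol a,\beta)\in\mathbb R^{K+1}$ and a random variable $Y$, put

$$\ell_s(t,u)=\sum_k\rho_k(u-a_k-\beta t),\qquad \mathcal R_Y(s)=E\ell_s(z,Y),\qquad r(Y)=\inf_s\mathcal R_Y(s).$$

Adding an affine function of $z$ to $Y$ does not change $r(Y)$. When the values are finite,

$$|r(Y)-r(Y')|\le E\min\{\Lambda|Y-Y'|,M\}.\tag{A.1}$$

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification of $\mathbb R$. Let $S$ be that of $\bar{\mathbb R}^K\times\mathbb R$, with added point $\partial$. Set $\rho_k(\infty)=M_k$ and $\ell_\partial=M$. Replacing infinite coordinates by $0$, and $\partial$ by the origin, never increases $\ell_s$.

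**Lemma 1.** *If $(z,Y_n)\Rightarrow(z,Y)$ and $s_n\to s$ in $S$, then $\liminf\mathcal R_{Y_n}(s_n)\ge\mathcal R_Y(s)$. Hence $r(Y)$ is attained in $\mathbb R^{K+1}$, and $\liminf r(Y_n)\ge r(Y)$.*

**Proof.** For $s\ne\partial$, use the portmanteau theorem and the continuity of $\rho_k:\bar{\mathbb R}\to[0,\infty]$. For $s=\partial$, we may assume $s_n\neq\partial$, so that $|\beta_n|\to\infty$. For $C,C'>0$,

$$P(|Y_n-a_{k,n}-\beta_nz|\le C)\le P(|Y_n|>C')+\sup_cP\{|z-c|\le(C+C')/|\beta_n|\}.$$

Since $(Y_n)$ is tight and $z$ has no atoms, the left side tends to zero. Thus $\liminf\mathcal R_{Y_n}(s_n)\ge M$. The other claims follow from the compactness of $S$. □

Call a probability kernel $(\mu_t)$ *harmless* if $r(y-W)\ge r(y)$ for every response $y$, where $W$ has conditional law $\mu_z$ given $(\boldsymbol x,y)$. We have $\inf\mathcal L=\inf_{\boldsymbol v}r(y-\boldsymbol v^\top\boldsymbol x)$. By (1.2) and Lemma 1, recovery therefore means that the conditional law of $\boldsymbol v^\top\boldsymbol x$ given $z$ is harmless for every $\boldsymbol v$.

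If $W$ is integrable, then $y-W$ is again a response. Consequently, *convolutions of integrable harmless kernels are harmless*. So are their shifts by affine functions of $t$.

The next lemma shows that mixtures of translates of a loss approximate a parabola.

**Lemma 2.** *Let $\rho$ satisfy (C1) with Lipschitz constant $\Lambda$. For $R>0$, put $p_R(u)=(\pi R)^{-1}\operatorname{sech}(u/R)$ and $H_R(u)=\int\rho(y)p_R(y-u)\,dy$. There are $u_R\in\mathbb R$ and $c_R>0$ such that $q_R(v)=\{H_R(u_R+v)-H_R(u_R)\}/c_R$ is monotone on each half-line and*

$$v^2e^{-2|v|/R}\le q_R(v)\le v^2e^{3|v|/R},\qquad c_Rq_R(v)\le\Lambda\min(|v|,v^2/R).\tag{A.2}$$

**Proof.** The function $H_R$ is strictly below its common limit at $\pm\infty$, so it has a minimizer $u_R$. Put $T(y)=\tanh\{(y-u_R)/R\}$, $\delta=v/R$ and

$$D(y)=\cosh\delta-T(y)\sinh\delta\in[e^{-|\delta|},e^{|\delta|}].$$

Then $p_R(y-u_R-v)=p_R(y-u_R)/D(y)$. Subtracting $H_R'(u_R)/D(0)=0$ gives

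$$H_R'(u_R+v)=\sinh\delta\int\frac{\rho'(y)\{T(y)-T(0)\}\,p_R(y-u_R)}{D(y)D(0)}\,dy.$$

By (C1), the numerator is nonnegative and has a positive integral $I$. Hence $H_R'(u_R+v)/(I\delta)\in[e^{-2|\delta|},e^{3|\delta|}]$ for $v\neq0$. This gives the monotonicity and, on integration, the first bounds with $c_R=I/(2R)$. The last bound follows from $|H_R'|\le\Lambda$ and $|H_R''|\le\Lambda/R$. □

The following separation argument is in the tradition of Blackwell (1953) and Strassen (1965).

**Lemma 3.** *Let $(\mu_t)$ be harmless. Suppose that $M<\infty$, or that $K=1$ and $E|W|<\infty$. Then there is a probability measure $Q$ on $\mathbb R^{K+1}$ such that, for $P_z$-almost every $t$ and all $u$,*

$$\int\ell_s(t,u)\,Q(ds)\le\sum_k\int\rho_k(u-w)\,\mu_t(dw).\tag{A.3}$$

**Proof.** For a bounded response $y$, let $F(y)=\sum_kE\rho_k(y-W)$. Then $r(y)\le r(y-W)\le F(y)<\infty$. By Lemma 1,

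$$\mathcal C_y=\Big\{Q:\int\mathcal R_y\,dQ\le F(y)\Big\}$$

is closed in the compact space of probability measures on $S$.

Take bounded responses $y_1,\dots,y_m$, and consider the convex set

$$\Big\{\Big(\int\mathcal R_{y_i}\,dQ-F(y_i)\Big)_{i\le m}:Q\text{ finitely supported in }\mathbb R^{K+1}\Big\}+[0,\infty)^m.$$

If its closure missed the origin, separation would give probability weights $\lambda_i$ and $\eta>0$ with $\sum_i\lambda_i\{\mathcal R_{y_i}(s)-F(y_i)\}\ge\eta$ for all $s\in\mathbb R^{K+1}$. Mixing the conditional laws of the $y_i$ with these weights would give a bounded response with $r(y)\ge F(y)+\eta$, which is impossible. Compactness and lower semicontinuity now show that $\bigcap_i\mathcal C_{y_i}\ne\emptyset$. Hence some $Q$ lies in every $\mathcal C_y$. By the replacement described before Lemma 1, we may take $Q$ to be carried by $\mathbb R^{K+1}$.

Let $D(t,u)$ be the left side of (A.3) minus the right side. Then $D(z,0)$ is integrable, $D(t,\cdot)$ is $2\Lambda$-Lipschitz for almost every $t$, and $ED(z,g(z))\le0$ for all bounded Borel $g$. Let $g(t)$ maximize $D(t,\cdot)$ over the first $n$ rationals. Monotone convergence gives $E\sup_uD(z,u)\le0$.

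It remains to show that $\sup_uD(t,u)\ge0$ almost everywhere. If $M<\infty$, this follows from $D(t,u)\to0$ as $|u|\to\infty$. In the other case, Lemma 2 gives

$$\int D(t,u)p_R(u-u_R)\,du\ge-\Lambda\int\min(|w|,w^2/R)\,\mu_t(dw),$$

and the right side tends to zero as $R\to\infty$. □

**Proof of Theorem 1.** *(a)* If $E(\boldsymbol\theta^\top\boldsymbol x\mid z)=a+\beta z$ and the losses are convex, Jensen's inequality given $(y,z)$ yields $\mathcal L(\boldsymbol b,\boldsymbol\theta)\ge\mathcal L(\boldsymbol b+a\mathbf 1,\beta\boldsymbol\theta_0)$. Lemma 1 then gives recovery.

Conversely, assume recovery. Fix $\boldsymbol v$ and put $m(z)=E(\boldsymbol v^\top\boldsymbol x\mid z)$. Let $W_1,W_2,\dots$ be conditionally independent draws from the law of $\boldsymbol v^\top\boldsymbol x$ given $z$. For $c>0$, the kernel of $cn^{-1}\sum_{i\le n}W_i$ is a convolution of harmless kernels. These averages converge to $cm(z)$ in $L^1$, so (A.1) gives $r(y-cm(z))\ge r(y)$ for every response.

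Taking $y=cm(z)$ gives $r(cm(z))=0$. This infimum is attained, and the zero set of $\rho_1$ is bounded. Thus $m(z)$ is almost surely within $C/c$ of an affine function of $z$, with $C$ independent of $c$. Let $c\to\infty$. Since the affine functions form a closed subspace of $L^1(P_z)$, (2.2) follows.

*(b)* Take $(A,B)$ independent of $(y,z)$. By (1.2) and (2.3), $(y,\boldsymbol\theta^\top\boldsymbol x)$ has the law of $(y,A+Bz)$. Tonelli's theorem gives (2.4), and Lemma 1 gives recovery.

Conversely, let a truncated criterion recover $\boldsymbol\theta_0$. Put $\varphi_k=M_k-\rho_k$, and let $W_t$ have the law of $\boldsymbol v^\top\boldsymbol x$ given $z=t$. Lemma 3, applied to $n\boldsymbol v^\top\boldsymbol x$, gives $Q_n$ with

$$\sum_k\int\varphi_k(u-a_k-\beta t)\,dQ_n\ge\sum_kE\varphi_k(u-nW_t).$$

This holds for all $u$ and $n$, and for all $t$ outside one $P_z$-null set. Both sides have the same integral $c=\sum_k\int\varphi_k\in(0,\infty)$ in $u$, so they agree almost everywhere.

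Let $(\boldsymbol a,\beta)\sim Q_n$. Independently of it and of $W_t$, draw $(J,\zeta)$ with $P(J=k,\zeta\in du)=\varphi_k(u)\,du/c$. The equality says that $a_J+\zeta+\beta t\overset d=nW_t+\zeta$. Hence $A_n=(a_J+\zeta)/n$ and $B_n=\beta/n$ satisfy $A_n+B_nt\Rightarrow W_t$. Using two values of $t$ shows that $(A_n,B_n)$ is tight. Any subsequential limit satisfies (2.3).

*(c)* Write $\rho=\rho_1$ and $\sigma^2(t)=\operatorname{var}(\boldsymbol v^\top\boldsymbol x\mid z=t)$. We may assume $P\{\sigma^2(z)<\infty\}>0$. Fix $\delta\in\{1,1/2,1/3,\dots\}$. By (a), $m$ is affine, so the kernel of $\delta n^{-1/2}\sum_{i\le n}\{W_i-m(z)\}$ is harmless. Let $V_n$ have its law at $z=t$. Lemma 3 gives pairs $(A_n,B_n)$, not depending on $t$, such that $U_n=A_n+B_nt$ satisfies

$$E\rho(u-U_n)\le E\rho(u-V_n)\quad\text{for all }u.\tag{A.4}$$

From now on, $t$ has $\sigma^2(t)<\infty$ and lies outside the countably many exceptional null sets. There are infinitely many such $t$.

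By the central limit theorem, $V_n\Rightarrow V\sim N(0,\delta^2\sigma^2(t))$. Expectations of Lipschitz functions also converge, because the second moments are bounded. Integrating (A.4) against $p_R(u-u_R)$ gives $Eq_R(-U_n)\le Eq_R(-V_n)$. By Lemma 2,

$$\limsup_nP(|U_n|\ge R)\le e^2R^{-2}E\big(V^2e^{3|V|/R}\big).$$

Two values of $t$ show that $(A_n,B_n)$ is tight. Take a subsequential limit $(A,B)$ and put $U=A+Bt$. Then

$$E\rho(u-U)\le E\rho(u-V)\quad\text{for all }u.\tag{A.5}$$

Integrating against $p_R(u-u_R-c)$ gives $Eq_R(c-U)\le Eq_R(c-V)$. Let $R\to\infty$, using (A.2), Fatou's lemma on the left and dominated convergence on the right. We obtain $E(c-U)^2\le E(c-V)^2$ for every real $c$. Therefore

$$EU=0,\qquad EU^2\le\delta^2\sigma^2(t).\tag{A.6}$$

Nonconvexity supplies the reverse bound. Let $\tilde\rho$ be the convolution of $\rho$ with a normal density whose variance is so small that $\tilde\rho$ is still nonconvex. Its second and third derivatives are bounded, and $\gamma=-\inf\tilde\rho''\in(0,\infty)$. Inequality (A.5) holds for $\tilde\rho$, so Taylor's formula gives

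$$-\gamma EU^2\le\tilde\rho''(u)\,\delta^2\sigma^2(t)+C\delta^3\sigma^3(t),$$

where $C$ depends only on $\tilde\rho$. Taking the infimum over $u$ and using (A.6),

$$\sigma^2(t)-C\gamma^{-1}\delta\sigma^3(t)\le\delta^{-2}E(A+Bt)^2\le\sigma^2(t).$$

By (A.6) at two points, $A$ and $B$ are square integrable. The middle term is thus a nonnegative polynomial in $t$ of degree at most two. As $\delta\to0$, it converges at three distinct points, so its coefficients converge. The limit is the required $p$.

*(d)* We eliminate randomization, in the spirit of Dvoretzky et al. (1951). Suppose that

$$r(y-\boldsymbol v^\top\boldsymbol x)\ge r(y)\tag{A.7}$$

for all $\boldsymbol v$ and all responses of the stated form. Neither side changes when a multiple of $z$ is added to $y$. Hence (A.7) holds for $y=g(z)+\epsilon$ with any $g\in C_c^\infty$. By (A.1), it holds for $y=g(z)$ with any bounded Borel $g$.

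A general response can be represented in law as $G(z,\zeta)$, with $\zeta$ uniform on $(0,1)$ and independent of $\boldsymbol x$. By (A.1), it suffices to treat bounded continuous $G$. Let $\zeta_n$ be the fractional part of $nF_z(z)$, where $F_z$ is the distribution function of $z$. Since $F_z(z)$ is uniform, the Riemann–Lebesgue lemma gives $E\{h(\boldsymbol x)e^{2\pi ij\zeta_n}\}\to0$ for bounded $h$ and integers $j\neq0$. Thus $y_n=G(z,\zeta_n)$ satisfies $(\boldsymbol x,y_n)\Rightarrow(\boldsymbol x,y)$.

For fixed $s\in\mathbb R^{K+1}$, uniform integrability gives $\mathcal R_{y_n-\boldsymbol v^\top\boldsymbol x}(s)\to\mathcal R_{y-\boldsymbol v^\top\boldsymbol x}(s)$. Each $y_n$ is a bounded function of $z$, so (A.7) and Lemma 1 give

$$r(y-\boldsymbol v^\top\boldsymbol x)\ge\limsup_n r(y_n-\boldsymbol v^\top\boldsymbol x)\ge\liminf_n r(y_n)\ge r(y).$$

The criterion therefore recovers $\boldsymbol\theta_0$. □

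**Proof of Theorem 2.** *Step 1: normal and Student laws.* After an affine change of coordinates, it suffices to verify (2.3) for $z=x_1$ and $\boldsymbol v^\top\boldsymbol x=x_2$ under the standard spherical law. In the normal case, take $A$ standard normal and $B=0$.

Under $f_\nu$, the conditional density of $x_2$ at $w$, given $x_1=t$, is proportional to $(1+t^2+w^2)^{-(\nu+2)/2}$. This is the law of $\sqrt{1+t^2}\,Z_1/\chi$, where $Z_1,Z_2$ are standard normal, $\chi^2\sim\chi^2_{\nu+1}$, and all three are independent. Hence (2.3) holds with

$$(A,B)=(Z_1,Z_2)/\chi.\tag{A.8}$$

Together with Theorem 1(b), this proves sufficiency in (b) and (c).

*Step 2: part (a).* Center $\boldsymbol x$, and let $\Psi$ be its characteristic function. Since $\boldsymbol x$ has a density, $N$ is a norm that is $C^1$ away from the origin, and

$$\nabla N(\boldsymbol\theta)=E\{\boldsymbol x\operatorname{sgn}(\boldsymbol\theta^\top\boldsymbol x)\},\qquad\nabla\Psi(\boldsymbol\theta)=iE\big(\boldsymbol xe^{i\boldsymbol\theta^\top\boldsymbol x}\big).$$

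If (2.2) holds in every direction, $\nabla\Psi$ is a scalar multiple of $\nabla N$. The level sets of $N$ are connected, so

$$\Psi(\boldsymbol\theta)=\psi(N(\boldsymbol\theta))\tag{A.9}$$

for an even characteristic function $\psi$. This is the condition in (a).

Conversely, differentiating (A.9) at $\xi\boldsymbol\theta$ along $\boldsymbol v\perp\nabla N(\boldsymbol\theta)$ gives $E(\boldsymbol v^\top\boldsymbol x\,e^{i\xi\boldsymbol\theta^\top\boldsymbol x})=0$ for all $\xi$. Thus $E(\boldsymbol v^\top\boldsymbol x\mid\boldsymbol\theta^\top\boldsymbol x)=0$. These vectors $\boldsymbol v$ and $\boldsymbol\theta$ span $\mathbb R^d$, so (2.2) holds. Theorem 1(a) gives the equivalence. Under finite variance, (A.9) makes $N(\boldsymbol\theta)^2$ proportional to $\operatorname{var}(\boldsymbol\theta^\top\boldsymbol x)$, so (A.9) is equivalent to ellipticity.

*Step 3: the conditional variance.* For necessity in (b) and (c), we may now assume (A.9), by Theorem 1(a). Fix a two-dimensional subspace $\Pi$. A convex function has a second-order expansion almost everywhere. We can therefore choose $\boldsymbol\theta\in\Pi$ with $N(\boldsymbol\theta)=1$, and a nonzero $\boldsymbol v\in\Pi$ orthogonal to $\nabla N(\boldsymbol\theta)$, such that

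$$n_\delta:=N(\boldsymbol\theta+\delta\boldsymbol v)=1+\lambda\delta^2/2+o(\delta^2),\qquad 0\le\lambda<\infty.$$

Also, $0\le n_\delta-1\le C\delta^2$ for all $\delta$. Put $z=\boldsymbol\theta^\top\boldsymbol x$ and $w=\boldsymbol v^\top\boldsymbol x$. Let $f$ be the density of $z$, and set $\sigma^2(t)=E(w^2\mid z=t)$ and $H(t)=\int_t^\infty uf(u)\,du$. We claim that

$$\sigma^2f=\lambda H\quad\text{almost everywhere}.\tag{A.10}$$

For elliptical laws, such identities and their use in characterizations go back to Kelker (1970) and Cambanis et al. (1981). Here ellipticity is not yet known.

Let $g$ be convex with $g''\in C_c^\infty$. Since $E(w\mid z)=0$ and $z+\delta w\overset d=n_\delta z$,

$$E\{g(z+\delta w)-g(z)-\delta wg'(z)\}=E\{g(n_\delta z)-g(z)\}.$$

Divide by $\delta^2/2$ and apply Fatou's lemma on the left. This gives $E\{w^2g''(z)\}\le\lambda E\{zg'(z)\}=\lambda\int Hg''$. Hence $0\le\sigma^2f\le\lambda H$.

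Next, for $\xi\ne0$, (A.9) gives

$$\frac{2\xi}{\delta^2}E\{(1-\cos\delta w)e^{i\xi z}\}=\frac{\xi}{\delta^2}\big\{2\psi(|\xi|)-\psi(|\xi|n_{\delta/\xi})-\psi(|\xi|n_{-\delta/\xi})\big\}\longrightarrow-\lambda\psi'(\xi)$$

as $\delta\to0$. The expression is uniformly bounded, because $\psi'$ is bounded. Fourier inversion and dominated convergence yield $E\{w^2\phi'(z)\}=\lambda E\{z\phi(z)\}$ for every $\phi\in C_c^\infty$. Thus $\sigma^2f-\lambda H$ is almost everywhere constant. It lies between $-\lambda H$ and $0$, and $H$ vanishes at infinity. This proves (A.10). Since $w$ is nondegenerate, $\lambda>0$.

*Step 4: the marginal law.* In case (c), Theorem 1(c) gives $\sigma^2(z)=p(z)$ for a nonnegative polynomial $p$ of degree at most two. In case (b), Theorem 1(b) gives $(z,w)\overset d=(z,A+Bz)$. Finiteness of $\sigma^2$ at two points makes $A$ and $B$ square integrable, and the same conclusion follows.

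Thus $pf=\lambda H$. Both $f$ and $H$ are even, so $p(t)=\alpha+\gamma t^2$ with $\alpha,\gamma\ge0$. Since $H(0)>0$ and $f$ is integrable, $\alpha>0$. Solving $H'=-tf=-\lambda tH/p$ shows that $f$ is normal if $\gamma=0$. Otherwise

$$f(t)\propto(\alpha+\gamma t^2)^{-(\nu+1)/2},\qquad\nu=1+\lambda/\gamma>1.$$

By (A.9), it remains to show that $N^2$ is a quadratic form. Under finite variance, this was noted in Step 2. Only case (b) with $1<\nu\le2$ remains.

*Step 5: infinite variance.* Fix $u_1,u_2\in\mathbb R$. Put $n=N(u_1\boldsymbol\theta+u_2\boldsymbol v)$ and $T=|u_1+u_2B|$. Then $\psi(\xi n)=E\{e^{i\xi u_2A}\psi(\xi T)\}$. We have $EA=0$ and $E(|A|T)<\infty$. Moreover, $\{\psi(u)-1\}/u$ is bounded and tends to zero with $u$. Dominated convergence therefore gives $E[(e^{i\xi u_2A}-1)\{\psi(\xi T)-1\}]=o(\xi^2)$, so

$$\psi(\xi n)=E\psi(\xi T)-\tfrac12\xi^2u_2^2EA^2+o(\xi^2),\qquad\xi\downarrow0.\tag{A.11}$$

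Up to scale and normalization, the Student characteristic function is $u^{\nu/2}K_{\nu/2}(u)$, where $K_{\nu/2}$ is the modified Bessel function. For $1<\nu<2$, its series gives $\psi(u)=1-c_1u^\nu+u^2e(u)$, where $e$ is bounded on $(0,\infty)$ and $e(0+)=c_2>0$. Comparing first the $\xi^\nu$ terms and then the $\xi^2$ terms in (A.11) gives

$$n^2=ET^2-u_2^2EA^2/(2c_2).$$

For $\nu=2$, the series gives $1-\psi(u)\sim c_1u^2\log(1/u)$ as $u\downarrow0$, and $1-\psi(u)\le Cu^2\{1+\log_+(1/u)\}$ for all $u>0$. Subtract one from both sides of (A.11) and divide by $\xi^2\log(1/\xi)$. Dominated convergence gives $n^2=ET^2$.

In both cases $N^2$ is quadratic on $\Pi$. As $\Pi$ was arbitrary, $N$ satisfies the parallelogram law, and $\boldsymbol x$ is Student. □

**Proof of Theorem 3.** For small $\varepsilon$, $f_\nu+\varepsilon h$ is a positive density. It agrees with $f_\nu$ outside a compact set but not everywhere. It therefore has the stated moments and is not analytic, so it is neither normal nor Student. By spherical symmetry, it suffices to consider $x_2$ given $x_1=t$.

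The pair (A.8) has density $\pi_0(s)\propto(1+\|s\|^2)^{-(\nu+3)/2}$. Its characteristic function is $\psi_0(\|\omega\|)$, where $\psi_0(u)=E\exp\{-u^2/(2\chi^2)\}$. For each $j\ge0$ and $u>0$,

$$|(u\partial_u)^j(1-\psi_0)|\le C_jE\min(1,u^2/\chi^2)\le C_j'u^{\nu+1},\qquad|(u\partial_u)^j\psi_0|\le C_ju^{-3}.\tag{A.12}$$

The first bound uses $\nu<1$ and the fact that the density of $\chi$ is $O(u^\nu)$. The second uses $E\chi^3<\infty$.

Let $\bar f$ be the univariate marginal of $f_\nu$, and put $\hat h(\xi,t)=\int\cos(\xi x_2)h(t,x_2,\dots,x_d)\,dx_2\cdots dx_d$. Under the perturbed density, the conditional characteristic function of $x_2$ is

$$\psi_0\big(|\xi|\sqrt{1+t^2}\big)+\varepsilon\Delta(\xi,t),\qquad\Delta(\xi,t)=\frac{\hat h(\xi,t)-\hat h(0,t)\psi_0(|\xi|\sqrt{1+t^2})}{\bar f(t)+\varepsilon\hat h(0,t)}.\tag{A.13}$$

The function $\hat h$ is a Schwartz function, even in $\xi$, and vanishes for $|t|$ above some $t_0$. With (A.12), this gives, uniformly for small $\varepsilon$,

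$$|(\xi\partial_\xi)^i\partial_t^j\Delta|\le C_{ij}\min(|\xi|^{\nu+1},|\xi|^{-3}).$$

For $\omega=(\xi,\eta)$, let $m(\omega)=\Delta(\xi,\eta/\xi)$, with $m=0$ when $\xi=0$. This function is real, even, continuous, and smooth away from the origin. It is supported in the cone $|\eta|\le t_0|\xi|$, where $|\xi|$ is comparable to $\|\omega\|$. Hence

$$|\partial^\alpha m(\omega)|\le C_\alpha\|\omega\|^{-|\alpha|}\min(\|\omega\|^{\nu+1},\|\omega\|^{-3}).$$

Split $m$ by a smooth dyadic partition of unity, and integrate each piece by parts four times. Since $\nu+3<4$, the inverse Fourier transform satisfies

$$|\check m(s)|\le C\sum_{j\in\mathbb Z}\frac{2^{2j}\min(2^{j(\nu+1)},2^{-3j})}{(1+2^j\|s\|)^4}\le C'(1+\|s\|)^{-(\nu+3)}\le C''\pi_0(s).$$

For small $\varepsilon$, $\pi_0+\varepsilon\check m$ is therefore positive, and its integral is $1+\varepsilon m(0)=1$. Its characteristic function at $(\xi,\xi t)$ is the conditional characteristic function in (A.13). A pair $(A,B)$ with this density satisfies (2.3). □

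**Proof of Theorem 4.** *(a)* First, $\min\mathcal L<M$. This is clear if $M=\infty$. Otherwise, take $\boldsymbol\theta=\boldsymbol 0$ and each $b_k$ in the support of $y$.

Suppose that $(\boldsymbol b,\boldsymbol\theta)$ is a minimizer and $\boldsymbol\theta$ is not a multiple of $\boldsymbol\theta_0$. By (2.4), $(\boldsymbol b+A\mathbf 1,B\boldsymbol\theta_0)$ is almost surely a minimizer. By Step 1 of the proof of Theorem 2, either $(A,B)$ has a positive density, or $B$ is constant and $A$ is nondegenerate normal. Hence there are $\beta$ and $a_n\to\infty$ such that every $(\boldsymbol b+a_n\mathbf 1,\beta\boldsymbol\theta_0)$ is a minimizer. Fatou's lemma gives $\min\mathcal L\ge M$, a contradiction.

*(b)* Put $e(y)=E(z\mid y)$. If $(\boldsymbol b,\boldsymbol 0)$ were a minimizer, differentiation under the expectation would give $E\rho_k'(y-b_k)=0$ for each $k$, and $\sum_kE\{\rho_k'(y-b_k)z\}=0$. Thus

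$$\sum_kE[\rho_k'(y-b_k)\{e(y)-e(b_k)\}]=0.$$

By (C1) and strict monotonicity, the integrands all have one sign and are nonzero with positive probability. This is impossible.

*(c)* The probability that $\boldsymbol x$ lies in a slab tends to zero with the width, uniformly over slabs. The proof of Lemma 1 therefore applies with $\beta z$ replaced by $\boldsymbol\theta^\top\boldsymbol x$. It shows that $\min_{\boldsymbol b}\mathcal L(\boldsymbol b,\boldsymbol\theta)$ is lower semicontinuous in $\boldsymbol\theta$ and tends to $M>\min\mathcal L$ as $\|\boldsymbol\theta\|\to\infty$. So there is $\gamma>0$ with $\mathcal L\ge\min\mathcal L+\gamma$ whenever $\operatorname{dist}(\boldsymbol\theta,\check\Theta)\ge\eta$.

Write $\rho_k=\int_0^{M_k}\mathbf 1_{(\rho_k>c)}\,dc$. For $0<c<M_k$, the set $\{\rho_k(y-b-\boldsymbol\theta^\top\boldsymbol x)\le c\}$ is a slab in $\mathbb R^{d+1}$. Slabs form a Vapnik–Chervonenkis class, so $\sup|\mathcal L_n-\mathcal L|\to0$ almost surely. Replacing at most $\delta n$ observations changes $\mathcal L_n$ by at most $M\delta$. Any $\delta>0$ with $(2M+1)\delta<\gamma$ now gives the claim. □
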